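# Learning Smooth Cyclic Causal Models by Clamping One Variable at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based methods for learning a causal graph with feedback may need experiments that clamp all but one of the $n$ variables simultaneously. We show that clamping one variable at a time is enough if the learner uses the experimental distributions themselves. The result holds for models that are uniquely solvable under every intervention and have variables in a compact interval, continuous mechanisms, independent noise of arbitrary form, smooth local distribution functions and a positive density. For such a model, the observational distribution and $n$ single-variable experiments determine the graph and the outcome of every other experiment. No faithfulness, parametric form or bound on treewidth is needed. If the noise terms are dependent, clamping two variables at a time suffices, provided that each mechanism is increasing in a scalar noise term and similar regularity conditions hold. Our algorithms take densities as input, and we do not claim polynomial sample complexity.

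**Keywords:** Causal models; Structure learning; Feedback; Interventions; Identifiability.

## 1. Introduction

Structural causal models describe how the variables of a system respond to one another. Each variable is a function of the other variables and of a noise term, and a directed graph records the direct effects. If the graph is acyclic and the noise terms are independent, the model is a Bayesian network. Cycles represent feedback, and the observed state is then an equilibrium.

A learner isolates direct effects by holding other variables fixed, and it is costly to hold many of them at once. Talvitie and Parviainen (2020) view the fixed variables as cops who block the paths of a robber. They prove that, under faithfulness, conditioning on $k+1$ variables at a time is enough to learn a Bayesian network of treewidth $k$. Inside a nonlinear feedback loop, however, conditioning need not block a path (Spirtes, 1995). A cop must then *clamp* its variable by an intervention. This raises the question that we study: how many variables must be clamped simultaneously to learn a nonlinear system with feedback?

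The known answers are far apart. For linear models, one variable is enough (Hyttinen et al., 2012). For general models, Mokhtarian et al. (2023) show that a learner who uses the conditional independencies of each experiment must clamp $\zeta-1$ variables in the worst case, where $\zeta$ is the size of the largest strongly connected component. This can be $n-1$. By analogy with Bayesian networks, one might expect the answer for nonlinear models to grow with some notion of width.

We show that it does not, under regularity conditions. We consider variables in a compact interval and models that have a unique equilibrium under every intervention. Our main result (Theorem 10) assumes independent noise, smooth local distribution functions and a positive observational density. It states that the observational density and the densities of the $n$ single-variable experiments determine all local distributions, and hence the graph and all interventional distributions. The reconstruction is stable under small uniform errors in the densities. No family of fewer than $n$ distributions has this stability, however many variables are clamped (Proposition 15).

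We also prove two companion results. Under hidden confounding, two cops suffice if each mechanism is increasing in a scalar noise term and the model is smooth and nondegenerate (Theorem 12). Without monotonicity, $n-1$ cops may be needed (Proposition 16). For variables on the whole real line, one cop suffices within a class of smooth contractive models whose mechanisms are increasing in independent Gaussian noise terms (Theorem 14).

The idea is as follows. In a Bayesian network, dividing the observational density by the density with $v$ clamped leaves the local conditional density of $v$. With feedback, this quotient is distorted by all the loops through $v$. It still tells us how fast the equilibrium value of $v$ responds to its own noise. These rates form a system of differential equations. The system has known boundary values, because a variable whose noise is minimal stays at the end of its range whatever the others do. Such a variable blocks the robber without using a cop. Under confounding, we start with all nodes blocked in this way and release them one at a time.

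### 1.1 Related Work

Constraint-based learning of nonlinear cyclic models relies on $\sigma$-separation (Forré and Mooij, 2018; Bongers et al., 2021). The lower bound of Mokhtarian et al. (2023) concerns graphs that imply the same independencies in all the experiments. Our results do not contradict it, because we use other features of the distributions.

The closest positive result is that of Hyttinen et al. (2012), who identify linear cyclic models, with confounding, from single-variable experiments. Our theorems remove linearity, but they do not contain the linear theorem because of our range or contraction assumptions. Mooij et al. (2011) study identifiability of two-variable cycles with additive Gaussian noise. Sethuraman et al. (2023) fit nonlinear cyclic models with additive noise to interventional data, and Turkoglu et al. (2026) consider soft interventions with unknown targets. In acyclic models with confounded additive Gaussian noise, Saengkyongam and Silva (2020) recover joint effects from single-variable interventions.

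Nonparametric simultaneous equations have also been identified using exogenous variables that shift the equations (Matzkin, 2008; Berry and Haile, 2018). We assume no such variables. Our monotonicity assumption under confounding is known as rank invariance (Chernozhukov and Hansen, 2005).

Several ingredients of our proofs are classical. The Jacobian formula for models with invertible noise is standard (see Spirtes, 1995). Our extension of it to arbitrary noise is related to the observation of Hoderlein and Mammen (2007) that derivatives of quantiles keep a structural meaning without monotonicity. The differential systems that we solve go back to Darboux (1910), and the weighted norm in Lemma 5 is due to Bielecki (1956).

## 2. Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $Q=[0,1]^N$. We write $x_{-v}$ for $x_{N\setminus\{v\}}$ and $|x|$ for the maximum norm. A function on a cube is $C^k$ if it has a $C^k$ extension to a neighborhood of the cube. For a differentiable map $h$ and $F\subseteq N$, we denote a principal minor of the Jacobian by

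$$\Delta^h_F(x)=\det\big(\partial h_v/\partial x_w\big)_{v,w\in F},\qquad \Delta^h_\emptyset=1.$$

### 2.1 Causal Models

A *model* gives each node $v$ a noise term $E_v$, with values in an arbitrary measurable space, and a *mechanism* $f_v(x_{-v},e_v)\in[0,1]$. The mechanism is continuous in $x_{-v}$ and measurable in $e_v$. Dependence between the noise terms represents hidden confounding.

When a set $I\subseteq N$ is clamped to values $x_I$, the *free* nodes $F=N\setminus I$ satisfy

$$x_v=f_v(x_{-v},e_v)\qquad\text{for all } v\in F. \tag{1}$$

**Definition 1 (Simple model)** *A model is simple if (1) has exactly one solution $x_F$ for every $I$, every $x_I$ and every tuple $e$ of noise values.*

This is the notion of Bongers et al. (2021), except that we allow no exceptional noise values. Acyclic models are simple, and so are models whose mechanisms form a contraction in the maximum norm.

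In a simple model, the solution is continuous in $x_I$, because its graph is closed and the cube is compact. It is also measurable in $e$. Indeed, it lies in a closed set $K$ exactly when $\max_{v\in F}|x_v-f_v(x_{-v},e_v)|$ has infimum zero on a countable dense subset of $K$.

The *experiment on $I$* draws $x_I$ uniformly and independently of the noise, and records the resulting state. We denote the density of the state by $p_I$. Thus $p_\emptyset$ is the observational density. In our theorems, $p_I$ has a continuous version, and we always mean that version. It is also the conditional density of $x_F$ given the clamped values.

The *local distribution function* of $v$ is

$$h_v(x)=\Pr\big(f_v(x_{-v},E_v)\le x_v\big).$$

It describes what we would see if all the other nodes were clamped. The *graph* of the model has an arc $u\to v$ if $h_v$ depends on $x_u$. We collect the local distribution functions into a map $h:Q\to Q$.

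**Definition 2 (Smooth model)** *A model is smooth if every $h_v$ is $C^2$ on $Q$ and vanishes when $x_v=0$.*

For example, let $q_v$ be $C^2$ functions with $|q_v|+\frac14\sum_w|\partial q_v/\partial x_w|<1$, and put

$$h_v(x)=x_v+x_v(1-x_v)\,q_v(x_{-v}). \tag{2}$$

Take the corresponding quantile functions as mechanisms, with independent uniform noise. The Jacobian of $h$ has a positive and strictly dominant diagonal. Hence the mechanisms form a contraction, and the model is simple and smooth. Every directed graph without self-loops arises in this way.

### 2.2 Monotone Models

**Definition 3 (Monotone model)** *A simple model is monotone if the following conditions hold.*

1. *The noise vector takes values in $Q$ and has a positive $C^1$ density $c$.*
2. *Each $f_v(x_{-v},\cdot)$ is an increasing bijection of $[0,1]$. We write $g_v(x)$ for the noise value that it maps to $x_v$.*
3. *The map $g$ is $C^2$, and none of the minors $\Delta^g_F$ has a zero in $Q$.*

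We write $c_F$ for the marginal density of $E_F$, with $c_\emptyset=1$. The next lemma shows what is measured by placing one additional cop.

**Lemma 4** *In a monotone model, $p_I(x)=c_F(g_F(x))\,\Delta^g_F(x)$, and this function is positive and $C^1$. Fix $I$ and $x_I$, and let $X(e_F)\in Q$ be the state that solves (1). For $v\in F$, we have $X_v=0$ if and only if $e_v=0$, and*

$$\frac{\partial X_v}{\partial e_v}=\frac{p_{I\cup\{v\}}(X)}{p_I(X)}\cdot\frac{c_F(e_F)}{c_{F\setminus\{v\}}(e_{F\setminus\{v\}})}. \tag{3}$$

**Proof** By condition 2, $g_v(x)=0$ if and only if $x_v=0$. Thus the Jacobian of $g$ at the origin is diagonal with nonnegative entries. Since the minors have no zeros, they are positive throughout $Q$.

Equations (1) say that $g_F(x)=e_F$. By simplicity, $x_F\mapsto g_F(x)$ is a bijection of $[0,1]^F$, and a change of variables gives the formula for $p_I$. The Jacobian of $X_F$ is the inverse of the Jacobian of this bijection. Cramer's rule gives $\partial X_v/\partial e_v=\Delta^g_{F\setminus\{v\}}(X)/\Delta^g_F(X)$. Substituting the formulas for $p_I$ and $p_{I\cup\{v\}}$ yields (3). ■

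### 2.3 Darboux Systems

Equation (3) prescribes one partial derivative of each unknown function. We solve such systems by iteration. Let $A\subseteq N$ and $K=[0,1]^A$, and let $a_v:K\times K\to[0,\infty)$ be continuous for $v\in A$. For a continuous map $Z:K\to K$, define

$$(T_aZ)_v(e)=\min\Big\{1,\ \int_0^{e_v}a_v\big(Z(t,e_{-v}),\,(t,e_{-v})\big)\,dt\Big\},$$

where $(t,e_{-v})$ is $e$ with coordinate $v$ replaced by $t$. If $\partial Z_v/\partial e_v=a_v(Z(e),e)$ and $Z_v$ vanishes at $e_v=0$ for all $v$, then $Z$ is a fixed point of $T_a$.

**Lemma 5** *Suppose that each $a_v$ is $L$-Lipschitz in its first argument, where $L>0$. Then $T_a$ has a unique continuous fixed point $Z$. Let $\hat a$ be any continuous nonnegative family with $\sup|\hat a-a|\le\delta$. If $Z_0:K\to K$ is continuous and $Z_{j+1}=T_{\hat a}Z_j$, then*

$$\sup|Z_j-Z|\le\exp(2Ln)\,(2^{-j}+2\delta).$$

*In particular, every continuous fixed point of $T_{\hat a}$ is within $2\delta\exp(2Ln)$ of $Z$.*

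**Proof** Put $\omega(e)=\exp(2L\sum_w e_w)$ and $\|Y\|=\sup_e|Y(e)|/\omega(e)$. The continuous maps from $K$ to $K$ form a complete space in this norm. For two such maps,

$$|(T_aY)_v(e)-(T_aY')_v(e)|\le L\,\|Y-Y'\|\int_0^{e_v}\omega(t,e_{-v})\,dt\le\tfrac12\|Y-Y'\|\,\omega(e).$$

Hence $T_a$ is a contraction and has a unique fixed point. Moreover, $\|Z_{j+1}-Z\|\le\delta+\frac12\|Z_j-Z\|$ and $\|Z_0-Z\|\le1$. The bound follows by induction, because $\omega\le\exp(2Ln)$. For the last claim, start the iteration at the fixed point of $T_{\hat a}$. ■

## 3. Algorithm

Algorithm 1 has three functions. SOLVE computes the fixed point of Lemma 5. ONECOP recovers the local distribution functions when the noise terms are independent. TWOCOPS recovers the mechanisms of a monotone model with dependent noise, by a memoized recursion over the faces

$$Q_A=\{x\in Q: x_w=0\text{ for all } w\notin A\}.$$

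We identify $Q_A$ with $[0,1]^A$. The algorithm operates on functions and has oracle access to the densities.

Section 3.1 derives a factorization for cyclic models with arbitrary independent noise. Sections 3.2 and 3.3 prove the correctness of ONECOP and TWOCOPS. Section 3.4 treats unbounded variables.

**Algorithm 1**

```
function SOLVE(A, a)
    ▷ The iteration converges uniformly (Lemma 5)
    return the limit of Z_0 = 0, Z_{j+1} = T_a Z_j on [0,1]^A

▷ Returns h (Lemma 9)
function ONECOP()
    for v ∈ N
        a_v(x, e) ← p_{v}(x) / p_∅(x)
    return the inverse of SOLVE(N, a)

▷ Returns g on Q_A for an interval A = {i, ..., j} (Lemma 11)
function TWOCOPS(A)
    if |A| = 1
        return the identity map
    for u ∈ {min A, max A}
        B ← A \ {u}
        Z ← the inverse of TWOCOPS(B)
        ▷ One cop stays on u while the other visits each node of B
        for v ∈ B
            r_v(y, s) ← p_{u,v}(x) / p_{u}(x), where x ∈ Q_A, x_B = y, x_u = s
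            b_v(e) ← (∂Z_v/∂e_v)(e) / r_v(Z(e), 0)
        for s ∈ [0,1]
            a_v(y, e) ← r_v(y, s) b_v(e) for all v ∈ B
            g_B on {x ∈ Q_A : x_u = s} ← the inverse of SOLVE(B, a)
    return g_A
```

### 3.1 Factorization with Feedback

In this section and the next, we fix a simple and smooth model with independent noise terms. Its mechanisms need not be monotone, and the noise need not be recoverable from the state. We show that the model can nevertheless be approximated by monotone models.

For $0<\kappa<1$, let

$$h^\kappa_v(x)=(1-\kappa)h_v(x)+\kappa x_v.$$

As a function of $x_v$, this is an increasing bijection of $[0,1]$. To *straighten* the node $v$, we give it a fresh uniform noise term $U_v$ and let its mechanism return the value $x_v$ with $h^\kappa_v(x)=U_v$. The new mechanism is continuous.

**Lemma 6** *Consider a simple and smooth model with independent noise terms. Fix $I$, $x_I$, a node $v\notin I$ and the noise values $e_{-v}$. Let $Y(t)\in Q$ be the state when $v$ is additionally clamped to $t$. Then $G(t)=h_v(Y(t))$ is the conditional distribution function of the equilibrium value of $v$ given $e_{-v}$.*

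*Moreover, straightening $v$ preserves simplicity. For every $I$ and $x_I$, it changes the distribution of the state by at most $\kappa$ in total variation.*

**Proof** For a noise value $e_v$, the solutions of (1) are the states $Y(t)$ at which

$$D(t)=f_v(Y_{-v}(t),e_v)-t$$

vanishes. The function $D$ is continuous, with $D(0)\ge0$ and $D(1)\le0$. By simplicity, it has exactly one zero $X_v$. It is therefore positive before $X_v$ and negative after $X_v$, which means that

$$X_v\le t\iff f_v(Y_{-v}(t),e_v)\le t.$$

The curve $Y$ does not depend on $e_v$, and $E_v$ is independent of the other noise terms. Taking the probability over $E_v$ proves the first claim.

In particular, $G$ is nondecreasing. By smoothness it is continuous, with $G(0)=0$ and $G(1)=1$. After straightening, the solutions are the states $Y(t)$ with

$$(1-\kappa)G(t)+\kappa t=U_v.$$

The left side is an increasing bijection of $[0,1]$, so there is exactly one solution. Systems in which $v$ is clamped are unchanged, and thus the new model is simple.

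Given $e_{-v}$, the new distribution of $X_v$ is a mixture of the old one, with weight $1-\kappa$, and the uniform distribution. In both models the state is $Y(X_v)$. Averaging over $e_{-v}$ gives the total variation bound. ■

Straightening preserves smoothness and independence, and it leaves the other local distribution functions unchanged. We may therefore straighten every node once. The resulting model $M^\kappa$ is simple and does not depend on the order of the steps.

**Lemma 7** *The model $M^\kappa$ is monotone, with $g=h^\kappa$ and $c=1$.*

**Proof** Only the condition on the minors remains to be checked. We prove by induction on $|F|$ that $\Delta_F^{h^\kappa}\ge\kappa^{|F|}$ on $Q$. This is trivial for $F=\emptyset$.

Let $x\in Q$ and $v\in F$, and put $F'=F\setminus\{v\}$. Apply Lemma 6 to the model in which all nodes except $v$ have been straightened. Clamp $N\setminus F$ as in $x$, and give the nodes of $F'$ the noise values $h^\kappa_{F'}(x)$. The curve $Y$ then passes through $x$, and $h^\kappa_{F'}(Y(t))$ is constant. By the induction hypothesis and the implicit function theorem, $Y$ is $C^1$. The Schur complement formula gives

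$$\frac{\Delta^{h^\kappa}_F(Y(t))}{\Delta^{h^\kappa}_{F'}(Y(t))}=\frac{d}{dt}\,h^\kappa_v(Y(t))=(1-\kappa)G'(t)+\kappa\ge\kappa.$$

Taking $t=x_v$ completes the induction. ■

By Lemma 4, the free variables of $M^\kappa$ have density $\Delta^{h^\kappa}_F$ given the clamped values. By Lemma 6, their distribution is within $n\kappa$ of the one in the original model. As $\kappa\to0$, the minors converge uniformly to $\Delta^h_F$. This proves the following theorem.

**Theorem 8** *In a simple and smooth model with independent noise terms, the free variables have density $\Delta^h_{N\setminus I}$ for every $I$ and all clamped values $x_I$. In particular,*

$$p_I(x)=\det\big(\partial h_v/\partial x_w\big)_{v,w\notin I}.$$

If the graph is acyclic, the matrix is triangular in a topological order, and we recover the truncated factorization of a Bayesian network. The theorem also justifies our definition of the graph. With independent noise, a dependence of $f_v$ on $x_u$ that leaves $h_v$ unchanged is invisible in every experiment.

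### 3.2 Learning with One Cop

We now assume in addition that $p_\emptyset>0$ on $Q$. By Theorem 8, the functions

$$a_v=\frac{p_{\{v\}}}{p_\emptyset}=\frac{\Delta^h_{N\setminus\{v\}}}{\Delta^h_N}$$

are nonnegative and $C^1$, and hence Lipschitz. Let $Z$ be the fixed point that SOLVE$(N,a)$ returns.

**Lemma 9** *The map $h$ is a bijection of $Q$, and $Z=h^{-1}$.*

**Proof** Let $Z^\kappa=(h^\kappa)^{-1}$, which maps the noise of $M^\kappa$ to its equilibrium. Apply Lemma 4 with $I=\emptyset$ and $c=1$. It shows that $Z^\kappa$ is a fixed point of $T_{a^\kappa}$, where

$$a^\kappa_v=\Delta^{h^\kappa}_{N\setminus\{v\}}\big/\Delta^{h^\kappa}_N.$$

Since $\Delta^h_N$ is bounded away from zero, $a^\kappa\to a$ uniformly as $\kappa\to0$. By Lemma 5, $Z^\kappa\to Z$ uniformly. We also have $h^\kappa\to h$ uniformly, and both limits are continuous. Passing to the limit in $h^\kappa(Z^\kappa(e))=e$ and $Z^\kappa(h^\kappa(x))=x$ gives $h(Z(e))=e$ and $Z(h(x))=x$. ■

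The procedure tolerates errors in its input. Suppose that we have continuous nonnegative estimates of the $n+1$ densities, each with uniform error at most $\delta$, where $0<\delta\le\frac12\min p_\emptyset$. Their quotients $\hat a_v$ have uniform error $O(\delta)$. By Lemma 5, running $\lceil\log_2(1/\delta)\rceil$ iterations gives a map $\hat Z$ with $\eta=\sup|\hat Z-Z|=O(\delta)$.

Let $\hat h(x)$ be any minimizer of $|\hat Z(e)-x|$ over $e\in Q$. The choice $e=h(x)$ shows that the minimum is at most $\eta$. Hence $|Z(\hat h(x))-x|\le2\eta$. Applying the Lipschitz map $h$ to both points gives $|\hat h(x)-h(x)|=O(\delta)$. Together with Theorem 8, this proves our main result.

**Theorem 10** *Consider a simple and smooth model with independent noise terms and $p_\emptyset>0$ on $Q$. The densities $p_\emptyset,p_{\{1\}},\dots,p_{\{n\}}$ determine all local distribution functions, the graph, and $p_I$ for every $I\subseteq N$.*

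*Continuous nonnegative estimates of these $n+1$ densities with uniform error at most $\delta\le\frac12\min p_\emptyset$ determine $h$ up to uniform error $C\delta$. The constant $C$ depends only on $n$, a lower bound on $p_\emptyset$, and a bound on the first two derivatives of $h$.*

### 3.3 Learning with Two Cops

We next consider a monotone model whose noise terms may be dependent. The second factor in (3) is now unknown. However, it does not depend on the clamped values. We can therefore compute it with a cop at value zero and reuse it when that cop changes its value.

The scale of each noise term is arbitrary, so we normalize it. We replace $E_v$ by $f_v(0,E_v)$, the value that $v$ takes when all other nodes are clamped to zero. This is an increasing $C^2$ diffeomorphism of $[0,1]$, so Definition 3 continues to hold. After normalization, $g$ is the identity on each axis $Q_{\{v\}}$.

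Recall that $g_w(x)=0$ exactly when $x_w=0$. Hence $g$ restricts to a bijection of every face $Q_A$.

**Lemma 11** *In a normalized monotone model,* TWOCOPS$(A)$ *returns the restriction of $g$ to $Q_A$ for every nonempty interval $A\subseteq N$.*

**Proof** We use induction on $|A|$. The case $|A|=1$ is the normalization. Otherwise, let $u$ be an endpoint of $A$ and let $B=A\setminus\{u\}$.

Clamp $u$ to $s$. Give the nodes of $B$ the noise values $e\in[0,1]^B$, and give the nodes outside $A$ the noise value zero. The latter nodes then have value zero, so the state lies in $Q_A$. Let $Z^s(e)$ be its restriction to $B$. The map $Z^s$ is a bijection of $[0,1]^B$, and its inverse is $g_B$ on the slice $\{x\in Q_A:x_u=s\}$.

Lemma 4 with $I=\{u\}$ gives

$$\frac{\partial Z^s_v}{\partial e_v}(e)=r_v(Z^s(e),s)\,\beta_v(e)\qquad\text{for all } v\in B. \tag{4}$$

Here $r_v$ is the positive quotient in Algorithm 1. The factor $\beta_v(e)$ is $c_{N\setminus\{u\}}/c_{N\setminus\{u,v\}}$, evaluated at $e$ padded with zeros. It is continuous and positive, and it does not depend on $s$.

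The slice with $s=0$ is $Q_B$. By the induction hypothesis, the map $Z$ in the algorithm is $Z^0$. Equation (4) at $s=0$ then shows that the algorithm computes $b_v=\beta_v$. The derivative used here is in a direction $v\in B$, so it is determined by the values on $Q_B$.

For any $s$, the function $a_v(y,e)=r_v(y,s)b_v(e)$ is continuous, nonnegative and Lipschitz in $y$, uniformly in $e$. Furthermore, $Z^s_v$ vanishes at $e_v=0$. By (4) and Lemma 5, SOLVE returns $Z^s$. The algorithm thus finds $g_v$ on $Q_A$ for all $v\in A\setminus\{u\}$. The two choices of $u$ together cover every $v\in A$. ■

With memoization, TWOCOPS$(N)$ visits $O(n^2)$ intervals and returns $g$ on the whole cube. Inverting $g_v$ in $x_v$ gives $f_v$. Finally, Lemma 4 gives the noise density through $c(g(x))=p_\emptyset(x)/\Delta^g_N(x)$. We have proved the following theorem.

**Theorem 12** *Within the class of monotone models (Definition 3), with possibly dependent noise terms, the densities $p_I$ with $|I|\le2$ determine the mechanisms and the joint noise distribution, up to an increasing reparameterization of each noise term. In particular, they determine the graph and all interventional and counterfactual distributions.*

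### 3.4 Unbounded Variables

The preceding proofs start from the ends of the ranges. On the real line, contraction can replace this boundary condition.

We call a model with real-valued variables a *Gaussian contraction* if it has the following properties.

- The noise terms are independent and standard normal.
- Each $f_v$ is $C^2$ in all its arguments, with bounded first and second derivatives.
- Each $\partial f_v/\partial e_v$ is bounded below by a positive constant.
- There is $\rho<1$ such that $\sum_w|\partial f_v/\partial x_w|\le\rho$ everywhere, for all $v$.

The noise need not enter additively. In this section, clamped values are drawn from any positive density, and $p_I$ denotes the conditional density of the free variables given these values.

Such a model is simple by the contraction principle. Define $g$ as in Definition 3, and let $X=g^{-1}$. The Jacobian of $g$ is obtained from $\mathrm{Id}-(\partial f_v/\partial x_w)_{v,w}$ by dividing row $v$ by $\partial f_v/\partial e_v$, with all derivatives evaluated at $e=g(x)$. Thus $g$ is Lipschitz, and the entries of its Jacobian are bounded and Lipschitz.

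Every principal submatrix of $(\partial f_v/\partial x_w)_{v,w}$ has spectral radius at most $\rho$. Hence the minors $\Delta_F^g$ lie between positive constants. It follows that $k_v=\Delta^g_{N\setminus\{v\}}/\Delta^g_N$ takes values in some interval $[k_-,k_+]\subset(0,\infty)$ and that $\log k_v$ is Lipschitz. A change of variables and Cramer's rule give

$$\frac{\partial X_v}{\partial e_v}=k_v(X),\qquad \frac{p_{\{v\}}}{p_\emptyset}=\sqrt{2\pi}\,k_v\exp(g_v^2/2).$$

Now take two Gaussian contractions with the same $p_\emptyset,p_{\{1\}},\dots,p_{\{n\}}$. We mark the second by primes and choose constants that are valid for both. Equality of the densities gives

$$g_v^2-g_v'^{\,2}=2\log(k'_v/k_v). \tag{5}$$

**Lemma 13** *The function $m(e)=|X'(e)-X(e)|$ is bounded. Moreover, there are constants $\Lambda,R>0$ with the following property. Suppose that $|X'_v(e)-X_v(e)|=m(e)>0$, and move $e_v$ away from zero at unit speed. Then the derivative of $\log|X'_v-X_v|$ at $e$ is at least $-\Lambda$. If $|e_v|\ge R$, it is at least $k_-$.*

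**Proof** By (5), there is a constant $M$ with $|g_v^2-g_v'^{\,2}|\le M^2$ everywhere. We claim that $|g_v-g'_v|\le2M$. This is immediate unless the two values have opposite signs, say $g_v(x)>0>g'_v(x)$. In that case, decrease $x_v$ until $g_v=0$. This only decreases $g'_v$, so $|g'_v(x)|\le M$. Increasing $x_v$ until $g'_v=0$ shows in the same way that $|g_v(x)|\le M$.

Fix $e$ and $v$ as in the statement, and write $x=X(e)$, $x'=X'(e)$ and $m=m(e)$. After exchanging the models if necessary, $x'_v-x_v=m$. Put $d=g_v(x')-e_v$. Since $e_v=g'_v(x')=g_v(x)$, we have both $|d|\le2M$ and $|d|=O(m)$. On the other hand,

$$m=f_v(x'_{-v},e_v+d)-f_v(x_{-v},e_v)\le\rho m+f_v(x_{-v},e_v+d)-f_v(x_{-v},e_v).$$

The derivative of $f_v$ in its noise is positive and bounded, so $d\ge\alpha m$ for a constant $\alpha>0$. In particular, $m\le2M/\alpha$.

Equation (5) at $x'$ gives

$$\log k'_v(x')-\log k_v(x)=e_vd+\big(d^2/2+\log k_v(x')-\log k_v(x)\big).$$

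The term in parentheses has absolute value at most $Cm$ for a constant $C>0$. By the mean value theorem, $k'_v(x')-k_v(x)$ equals the left side multiplied by some $\xi\in[k_-,k_+]$. This difference is $\partial(X'_v-X_v)/\partial e_v$. The derivative in the statement is therefore at least $\xi(\alpha|e_v|-C)$. We take $\Lambda=Ck_+$ and $R=(C+1)/\alpha$. ■

Define

$$\psi(t)=(\Lambda+k_-)\min\{t,R\}-\tfrac12k_-t,\qquad \Phi(e)=m(e)\exp\Big(\sum_w\psi(|e_w|)\Big).$$

The function $\Phi$ is continuous. It tends to zero at infinity, because $m$ is bounded. If $X\ne X'$, it attains a positive maximum at some $e$.

Choose $v$ attaining $m(e)$, and move $e_v$ away from zero. By Lemma 13, the quantity $\log|X'_v-X_v|+\psi(|e_v|)$ has one-sided derivative at least $k_-/2$. Hence $\Phi$ increases, which is a contradiction. Thus $X=X'$, so $g=g'$ and $f=f'$.

**Theorem 14** *Within the class of Gaussian contractions, the densities $p_\emptyset,p_{\{1\}},\dots,p_{\{n\}}$ determine all mechanisms.*

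## 4. Lower Bounds

We return to variables in $[0,1]$ and examine the limits of Theorems 10 and 12.

### 4.1 Number of Experiments

Linear models can be learned with $O(\log n)$ large experiments (Hyttinen et al., 2013). For stable recovery of nonlinear models, large experiments save almost nothing. We count the observational distribution as the experiment on $\emptyset$.

**Proposition 15** *Let $\mathcal I$ be a family of at most $n-1$ subsets of $N$. For all sufficiently small $\theta\ge0$, there are simple and smooth models with independent noise terms such that*

$$\sup|h^\theta-h^0|=\theta/4\qquad\text{and}\qquad\sup|p^\theta_I-p^0_I|=O(\theta^2)\ \text{ for all } I\in\mathcal I.$$

*The first two derivatives of $h^\theta$ are uniformly bounded, and $p^\theta_\emptyset\ge1/2$.*

**Proof** The conditions $\sum_{v\notin I}t_v=0$ for $I\in\mathcal I$ are fewer than $n$ homogeneous linear equations. They have a solution $t\in\mathbb R^N$ with $|t|=1$. Use (2) with

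$$q_v=\theta\,t_v\prod_{w\ne v}(1-2x_w).$$

Then $h^\theta$ tends to the identity in $C^2$, and $\sup|h^\theta-h^0|=\theta/4$. The diagonal entries of the Jacobian are $1+\theta t_v\prod_w(1-2x_w)$, and the other entries are $O(\theta)$. By Theorem 8, for every $I\subseteq N$,

$$p^\theta_I(x)=1+\theta\Big(\sum_{v\notin I}t_v\Big)\prod_w(1-2x_w)+O(\theta^2).$$

The linear term vanishes for $I\in\mathcal I$. ■

The constant function $1$ is thus an estimate with error $\delta=O(\theta^2)$ for both models. On this input, every method has error at least $\theta/8$ for one of them. Hence the $C\delta$ guarantee of Theorem 10, which uses $n+1$ distributions, requires at least $n$. The proposition concerns stability and does not rule out exact identification from fewer distributions.

### 4.2 Size of Experiments

Theorem 10 assumes independent noise, and Theorem 12 assumes monotonicity. We cannot drop both assumptions. The following is a smooth version of a phenomenon described by Eberhardt (2013).

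**Proposition 16** *There are two simple and smooth models with dependent noise terms and different graphs that both have $p_I=1$ for every $I\ne\{1,\dots,n-1\}$.*

**Proof** Let $E_1,\dots,E_{n-1},U$ be independent and uniform. For $i<n$, let the mechanism of $i$ return $E_i$. Give node $n$ the noise term $(E_1,\dots,E_{n-1},U)$, and let it return the $U$-quantile of the distribution function

$$x_n\mapsto x_n+\theta\,x_n(1-x_n)\prod_{i<n}(x_i-E_i),\qquad\theta\in\{0,1/2\}.$$

Both models are acyclic and hence simple. If node $n$ is clamped, then $p_I=1$. If node $n$ and some node $i<n$ are free, the product vanishes and $x_n=U$, so again $p_I=1$. However,

$$h_n(x)=x_n+\theta\,x_n(1-x_n)\prod_{i<n}(x_i-\tfrac12).$$

Both models are smooth. The graph is empty for $\theta=0$ and has all the arcs $i\to n$ for $\theta=1/2$. ■

## 5. Discussion

To our knowledge, Theorem 10 is the first result that identifies cyclic models with continuous variables from single-variable experiments without restricting the functional form or the way the noise enters. For the smooth models with independent noise and positive density that it covers, the need for large experiments comes from looking only at conditional independencies.

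The results have limitations. Each variable is scalar, all variables are recorded jointly, and clamped values must cover their whole range. The input densities have $n$ arguments, and our stability constant grows at least exponentially with $n$. The two-cop algorithm also differentiates functions on faces of the cube, and we have not proved that it is stable.

Two questions remain open. The first is whether one cop suffices for monotone models with dependent noise, as it does for linear models. The second is whether bounded treewidth makes learning from single-variable experiments possible with polynomially many samples.
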